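\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\MM}{\mathcal M}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Sharp step sizes for the primal-dual shadow Douglas--Rachford splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
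\begin{document}
\maketitle

\begin{abstract}
We prove that the primal-dual shadow Douglas--Rachford method converges under a step-size condition which doubles the range of the dual steps and in which no coefficient can be lowered. With one composite term and no Lipschitzian term, the condition is necessary and sufficient. We apply it to minimization problems involving $L$-infimal convolutions.
\end{abstract}

\section{Introduction}
Primal-dual splitting methods solve a composite monotone inclusion together with its dual, activating each operator separately; see \cite{BrC,CP,Condat,Vu,MBG,Dao}. In most of them, the extrapolation term sits inside a resolvent. Csetnek, Malitsky and Tam \cite{CMT} showed that it can be placed outside, and V\~u and V\~u \cite{VV} extended this shadow method to the following setting.

\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces, $z\in\HH$, $\beta>0$ and $\beta_0\geq0$. On $\HH$, let $A$ be maximally monotone, let $C$ be $\beta$-cocoercive, and let $Q$ be monotone and $\beta_0$-Lipschitzian. For each $i$, let $r_i\in\GG_i$, let $L_i\colon\HH\to\GG_i$ be bounded and linear, let $B_i$ be maximally monotone on $\GG_i$, and let $D_i^{-1}\colon\GG_i\to\GG_i$ be $\mu_i$-cocoercive with $\mu_i\in\left]0,+\infty\right]$. The value $\mu_i=+\infty$ means that $D_i^{-1}=0$. Assume that
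\begin{equation}\label{e:primal}
z\in Ax+\sum_{i=1}^mL_i^*(B_i^{-1}+D_i^{-1})^{-1}(L_ix-r_i)+Cx+Qx
\end{equation}
has a solution. Equivalently, the set $Z$ of points $(x,v_1,\ldots,v_m)$ such that
\[
z-\sum_{i=1}^mL_i^*v_i\in(A+C+Q)x\quad\text{and}\quad(\forall i)\;\;L_ix-r_i\in B_i^{-1}v_i+D_i^{-1}v_i
\]
is nonempty. The task is to find a point of $Z$. Its components solve \eqref{e:primal} and the dual inclusion \cite{CP}.
\end{problem}

Denote the primal step by $\tau$ and the dual steps by $\sigma_i$, and set $\kappa_i=\sigma_i/(2\mu_i)$. The main result of \cite{VV}, Theorem~3.2 there, gives weak convergence when
\begin{equation}\label{e:old}
\max_i\kappa_i<\frac12\quad\text{and}\quad
\frac1{2\tau}-\frac1{4\beta}>\beta_0+\sum_{i=1}^m\sigma_i\Big(\kappa_i+\frac{2}{1-2\kappa_i}-\frac32\Big)\|L_i\|^2 .
\end{equation}
Our objective is to find the best condition of this form. We obtain all the conclusions of that theorem, for the same algorithm, when
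\begin{equation}\label{e:new}
\max_i\kappa_i<1\quad\text{and}\quad
\frac1{2\tau}-\frac1{4\beta}>\beta_0+\Theta,\qquad\text{where }\;
\Theta=\Big\|\sum_{i=1}^m\sigma_i\Psi(\kappa_i)L_i^*L_i\Big\| .
\end{equation}
Here $\Psi(\kappa)$ is the minimax value \eqref{e:Psi} of an explicit rational function. It satisfies
\begin{equation}\label{e:bounds}
\max\Big\{\frac12,\frac{3}{8(1-\kappa)}\Big\}\leq\Psi(\kappa)\leq\frac{4-\kappa}{8(1-\kappa)},
\end{equation}
with equality on the left if $\kappa=0$ or $\kappa\geq\kappa_*:=2-\sqrt6/2\approx0.775$.

We also prove that $\Psi$ cannot be decreased at any point. For $m=1$ and $\beta_0=0$, condition \eqref{e:new} is exactly the condition for convergence on all instances. Finally, when all the $D_i^{-1}$ vanish and $\beta_0>0$, we give a non-additive condition that is weaker than \eqref{e:new}.

Section~\ref{s:2} collects the tools and studies $\Psi$. Convergence and sharpness are proved in Section~\ref{s:3}. Section~\ref{s:4} treats minimization problems.

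\section{Notation and preliminary results}\label{s:2}
We follow \cite{BC} for monotone operators and write $J_A=(\Id+A)^{-1}$. An operator $A$ is \emph{uniformly monotone at $x$} if $\scal{x-y}{u-v}\geq\phi(\|x-y\|)$ for all $u\in Ax$ and all $(y,v)$ in its graph, where $\phi$ is increasing and vanishes only at $0$.

\begin{notation}
The variable $\zeta$ runs over the complex unit circle, and $\int$ is the mean over that circle. We set
\[
\delta=1-\zeta,\qquad d=|\delta|^2=2\re\delta\in[0,4].
\]
Thus $\zeta(2-\zeta)=1+d\zeta$, $|1+d\zeta|^2=1+2d$ and $2\re(\zeta\delta)=d(3-d)$. On the complexification of a real Hilbert space, $\scal{\cdot}{\cdot}$ denotes the real part of the Hermitian product. For a sequence $(x_k)$ we write $\Delta x_k=x_k-x_{k-1}$. If it is summable over $\mathbb Z$, we write $\hat x=\sum_kx_k\zeta^k$ and $\|x\|_2^2=\sum_k\|x_k\|^2$. Finally, $\MM$ is the cone of functions
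\[
\pi=\pi_0+\sum_{j\geq1}\pi_j|1-\zeta^j|^2,\qquad\text{with }\pi_j\geq0\text{ and }\sum_jj\pi_j<+\infty .
\]
\end{notation}

The elements of $\MM$ are symmetric multipliers of Zames--Falb type \cite{ZF}. Such multipliers were brought into the analysis of optimization algorithms in \cite{LRP}.

\begin{lemma}\label{l:mult}
\begin{enumerate}
\item Let $T$ be an operator with $0\in T0$. Let $\Phi(x,u)$ be a linear combination of $\|x\|^2$, $\scal{x}{u}$ and $\|u\|^2$ that is nonnegative at every difference of two points of the graph of $T$. If $(x_k,u_k)_{k\in\mathbb Z}$ is a summable sequence in that graph, then $\int\pi\,\Phi(\hat x,\hat u)\geq0$ for every $\pi\in\MM$.
\item If $0\leq\lambda\leq\nu$, then $d/(1+\nu d)$ and $d(1+\lambda d)/(1+\nu d)$ belong to $\MM$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By Parseval's identity, the integral equals
\[
\pi_0\sum_k\Phi(x_k,u_k)+\sum_{j\geq1}\pi_j\sum_k\Phi(x_k-x_{k-j},u_k-u_{k-j}).
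\]
(ii): We may assume that $\nu>0$ and write $\nu=\rho/(1-\rho)^2$ with $0<\rho<1$. Then $1+\nu d=|1-\rho\zeta|^2/(1-\rho)^2$, and the expansion of the Poisson kernel gives
\[
\frac{\nu d}{1+\nu d}=\frac{1-\rho}{1+\rho}\sum_{j\geq1}\rho^j|1-\zeta^j|^2 .
\]
The second function is a convex combination of the first one and $d$.
\end{proof}

\begin{lemma}\label{l:Q}
Let $Q$ be monotone and $\beta_0$-Lipschitzian, with $\beta_0>0$ and $Q0=0$. Let $(x_k)_{k\in\mathbb Z}$ be summable and set $q_k=Qx_k$. Then
\begin{align}
\int d\,\scal{(1+d\zeta)\hat q}{\hat x}&\geq-\beta_0\int\frac{5+d}{3}\,d\|\hat x\|^2,\label{e:Q0}\\
\int\Big(1+\frac d2\Big)\scal{(1+d\zeta)\hat q}{\hat x}&\geq-\beta_0\int\Big(1+\frac d2\Big)d\|\hat x\|^2.\label{e:Q1}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{l:mult}(i) gives $\int d\|\hat q\|^2\leq\beta_0^2\int d\|\hat x\|^2$. Hence, by Young's inequality, for every continuous complex function $G$ and every $\alpha>0$,
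\begin{equation}\label{e:young}
\int d\scal{G\hat q}{\hat x}\geq-\beta_0\int\Big(\alpha+\frac{|G|^2}{4\alpha}\Big)d\|\hat x\|^2 .
\end{equation}
The choice $G=1+d\zeta$, $\alpha=3/2$ yields \eqref{e:Q0}. Next, put $s=\re\zeta=1-d/2$ and $G=(2-s)\zeta-s(2+s)/3$. Since $|1-\zeta^2|^2=2d(1+s)$ and $|1-\zeta^3|^2=d(1+2s)^2$, we have
\[
\Big(1+\frac d2\Big)(1+d\zeta)=\Big[1+\frac{d+2|1-\zeta^2|^2+|1-\zeta^3|^2}{12}\Big]+dG .
\]
The bracket lies in $\MM$, so its contribution is nonnegative by the monotonicity of $Q$. Moreover, $|G|^2=2d-s^2(1-s)(11+7s)/9\leq2d$. Thus \eqref{e:young} with $\alpha=1$ yields \eqref{e:Q1}.
\end{proof}

\begin{notation}
Let $\kappa\in[0,1[$ and $\gamma=1-\kappa$. A pair $(\lambda,\eta)$ is \emph{admissible} if $\lambda\geq0$, $0\leq\eta\leq1$ and $\kappa(1+2\lambda)^2<1+4\lambda$. For such a pair we set $\nu=\lambda+\eta$ and
\begin{gather*}
p=1+\lambda d,\qquad n=1+\nu d,\qquad V=\gamma p-\kappa\lambda^2d,\\
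R=1-2(2-\kappa)\eta+\big((2-\kappa)\nu-\lambda+3\kappa\lambda\nu\big)d-\kappa\lambda\nu d^2 .
\end{gather*}
The last admissibility condition says that $V>0$ on $[0,4]$, and it implies that $\kappa(1+2\lambda)<2$. Define
\begin{equation}\label{e:Psi}
\psi=\psi(d;\lambda,\eta)=\frac{\eta^2+pR}{2nV},\qquad
\Psi(\kappa)=\inf_{(\lambda,\eta)\ \text{admissible}}\;\max_{0\leq d\leq4}\psi(d;\lambda,\eta).
\end{equation}
We also set $K=2\gamma\Psi(\kappa)$ and, for $\xi\in\mathbb R$,
\[
P_\xi(d)=\xi nV/\gamma-\eta^2-pR .
\]
Thus $2\gamma\psi\leq\xi$ if and only if $P_\xi\geq0$. The polynomial $P_\xi$ has degree at most three, and its coefficient of $d^3$ is $\kappa\lambda^2\nu$.

Finally, let $U=2-\kappa-\kappa\lambda\bar\delta$ and $Y=\eta\zeta-pU$. Then
\begin{equation}\label{e:U}
2\re(\zeta\bar U)=(2-\kappa)(2-d)-\kappa\lambda d(3-d),\qquad
|U|^2=(2-\kappa)^2-\kappa\lambda d(2-\kappa-\kappa\lambda).
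\end{equation}
In particular $|U|\leq2-\kappa$. Expanding $|Y|^2$ by means of \eqref{e:U} gives
\begin{equation}\label{e:Y}
2n\psi=\frac{|Y|^2}{V}-3p+\kappa p^2 .
\end{equation}
\end{notation}

The next identity describes one dual update of the algorithm in the Fourier domain. If $\kappa=0$, we always take $e=0$ and omit the terms containing $1/\kappa$.

\begin{lemma}\label{l:id}
Let $u,v,e$ be vectors in a complex Hilbert space, and set
\begin{equation}\label{e:yb}
y=v-\delta u,\quad b=u+\zeta(v-e)-y,\quad
\mathsf B=\scal{b}{y},\quad \mathsf E=\scal{e}{v}-\frac{\|e\|^2}{2\kappa}.
\end{equation}
Then, for every admissible pair,
\begin{equation}\label{e:id}
n\big(\scal{\zeta v}{u}+d\psi\|u\|^2\big)
=p\,\mathsf B+\mathsf E+\frac{\|\zeta e+\kappa(py-\zeta v)\|^2}{2\kappa}
+\frac{dV}{2}\Big\|v+\frac{\bar Y}{V}u\Big\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Subtracting the first three terms on the right from $n\scal{\zeta v}{u}$ eliminates $e$ and leaves
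\[
n\scal{\zeta v}{u}-p\scal{u}{v-\delta u}+p\scal{\delta(v-u)}{v-\delta u}-\frac\kappa2\|(p-\zeta)v-p\delta u\|^2 .
\]
We have $p-\zeta=\lambda d+\delta$ and $|p-\zeta|^2=\lambda^2d^2+pd$. Hence the coefficients of $\|v\|^2$ and $\|u\|^2$ are $dV/2$ and $d(3p-\kappa p^2)/2$. The mixed term is $\scal{Xv}{u}$, where
\[
X=n\zeta-p-pd-p\bar\delta+\kappa p\bar\delta(p-\zeta)=dY .
\]
Completing the square and using \eqref{e:Y} gives \eqref{e:id}.
\end{proof}

\begin{definition}
A \emph{mode} for $\kappa$ is a triple $(\zeta,v,e)\in\mathbb C^3$ with $|\zeta|=1$ and $\zeta\neq1$ such that \eqref{e:yb}, with $u=1$, gives $\mathsf B\geq0$ and $\mathsf E\geq0$. Its \emph{value} is $-\re(\zeta v)/d$.
\end{definition}

By \eqref{e:id}, the value of a mode never exceeds $\Psi(\kappa)$.

\begin{lemma}\label{l:bounds}
Let $\kappa\in[0,1[$. Then the following hold.
\begin{enumerate}
\item $\max\{\gamma,3/4\}\leq K\leq1-\kappa/4$, which is \eqref{e:bounds}.
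\item If $\kappa\geq\kappa_*$, then $K=3/4$.
\item The pair $(\gamma/4,(2-\gamma)/4)$ is admissible. For this pair, $n=1+d/2$ and
\[
n\psi\leq\tfrac38(1+2d)\,\Psi(\kappa)\qquad\text{on }[0,4].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=d/2\in[0,2]$. Since $V=\gamma+\lambda d(\gamma-\kappa\lambda)$, we have $V>0$ whenever $0\leq\lambda\leq\gamma$. This covers all the pairs used below.

(i): The triples
\begin{equation}\label{e:modes}
(-1,2,0)\qquad\text{and}\qquad\Big(-1,\frac{3}{2\gamma},\frac{3\kappa}{\gamma}\Big)
\end{equation}
are modes: both have $\mathsf E=0$, the first has $y=0$, and the second has $b=0$. Their values are $1/2$ and $3/(8\gamma)$, which proves the lower bound. For the pair $(\gamma/2,\kappa/2)$ we have $p=1+\gamma t$ and $R=\gamma^2+(1+\frac32\gamma\kappa)t-\gamma\kappa t^2$, and therefore
\[
P_{1-\kappa/4}=\frac\kappa8\Big(4-2t+\gamma(10-9t+3t^2)+\gamma^2t(7-13t+8t^2)\Big).
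\]
Both quadratics in $t$ have negative discriminant. Hence $P_{1-\kappa/4}\geq0$, which proves the upper bound.

(ii): Take $\lambda=\gamma/(4\kappa-1)$ and $\nu=1/2$. Then $\kappa=(1+\lambda)/(1+4\lambda)$, and $\kappa\geq\kappa_*$ means that $\lambda\leq(3\sqrt6-2)/50$. We find
\[
\frac V\gamma=1+\frac{\lambda(2-\lambda)}{3}d,\qquad R(4)=2-\lambda,\qquad p(4)R'(4)=\frac{1-13\lambda^2}{2}.
\]
It follows that $P_{3/4}(4)=0$ and $P_{3/4}'(4)=(50\lambda^2+4\lambda-1)/8\leq0$. Since $1/3<\eta<1/2$, we also have $P_{3/4}(0)\geq2\eta-\eta^2-1/4>0$. The concave quadratic $P_{3/4}(d)/(4-d)$ is thus nonnegative at $0$ and at $4$, hence on $[0,4]$.

(iii): We first show that
\begin{equation}\label{e:low}
K\geq\frac{7+2\gamma^2}{10}.
\end{equation}
This follows from (i) if $\kappa\leq3/20$ or $\kappa\geq1/2$. Otherwise, take
\[
\zeta=-\frac{4+3\ii}{5},\quad \mathsf b=-\frac{(3+\kappa)\ii}{5},\quad \mathsf e=\kappa(1-\ii),\quad
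v=\frac{1+\delta(1+\mathsf b)}{\delta+\mathsf b+\zeta\mathsf e},\quad e=\mathsf ev .
\]
Then $b=\mathsf by$ and $\mathsf B=\mathsf E=0$. The denominator of $v$ equals $(9-7\kappa)/5$, and the value of this mode gives
\[
K\geq\frac{(1-\kappa)(352+39\kappa)}{45(9-7\kappa)} .
\]
The right-hand side is an affine function minus a positive multiple of $1/(9-7\kappa)$, so it is concave. It exceeds $0.85$ at $\kappa=3/20$ and $0.75$ at $\kappa=1/2$. The right-hand side of \eqref{e:low} is convex, with values $0.8445$ and $0.75$ at these points. This proves \eqref{e:low}.

For the pair in (iii), we have $8V/\gamma=8+3\gamma t+\gamma^2t$ and
\[
16(\eta^2+pR)=(2-3\gamma)^2+(16+20\gamma-16\gamma^2+4\gamma^3)t+(18\gamma^2-6\gamma^3)t^2-4\gamma^2\kappa t^3 .
\]
By \eqref{e:low}, it suffices to show that
\[
F:=3(7+2\gamma^2)(1+4t)(8+3\gamma t+\gamma^2t)-640(\eta^2+pR)\geq0 .
\]
Using $\gamma+\kappa=1$, we write $F=\sum_{j=0}^4F_j\gamma^j\kappa^{4-j}$, where
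\begin{gather*}
F_0=8+32t,\qquad F_1=512-609t+252t^2,\qquad F_4=176+12t-48t^2,\\
F_2=1176-1526t+600t^2+40t(2t-3)^2,\\
F_3=848-879t+276t^2+40t(2t-3)^2 .
\end{gather*}
The quadratic $F_1$ has negative discriminant, and so do the quadratics formed by the first three terms of $F_2$ and of $F_3$. The concave function $F_4$ is positive at $0$ and at $2$. Hence $F\geq0$.
\end{proof}

The next lemma says that there is no gap between the upper bounds given by pairs and the lower bounds given by modes.

\begin{lemma}\label{l:dual}
Let $\kappa\in[0,1[$. Then the infimum in \eqref{e:Psi} is attained, and there is a mode of value $\Psi(\kappa)$ with $d\geq5/2$.
\end{lemma}
\begin{proof}
For $\kappa=0$, use the pair $(0,0)$, for which $\psi\equiv1/2$, and the first mode in \eqref{e:modes}. Now let $\kappa>0$ and write $\Psi=\Psi(\kappa)$.

\emph{Step 1: a minimizing pair exists, with $\lambda>0$ and $\eta>0$.}
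The admissible set is bounded. Consider a point of its closure at which $V(4)=0$. There we still have $\kappa(1+2\lambda)<2$, so $Y=-\eta-p(2-\kappa(1+2\lambda))\neq0$ at $\zeta=-1$. By \eqref{e:Y}, $\psi(4)$ tends to $+\infty$ near such a point. Hence a minimizer $(\lambda,\eta)$ exists.

If $\eta=0$, then $2\gamma\psi(0)=1$. If $\lambda=0$, then
\[
2\gamma\psi(4)=1-\frac\kappa4+\frac{(2\eta-\kappa)^2+\kappa\gamma}{4(1+4\eta)} .
\]
Both cases contradict $K\leq1-\kappa/4$.

\emph{Step 2: for this pair, $\psi$ has a unique maximizer, and it is not $0$.}
We have $P_K\geq0$ on $[0,4]$. Suppose that $P_K(0)=0$, that is, $1-K=\eta(4-2\kappa-\eta)$. Since $\kappa/4\leq1-K\leq\kappa$ and $\eta\leq1$, we get $\kappa/(8(2-\kappa))\leq\eta\leq\kappa$. Using $R(0)=K-\eta^2$, we obtain
\begin{align*}
P_K'(0)&=\lambda(K-1+\kappa+\eta^2-3\kappa\eta)-(2\Psi+3)\kappa\lambda^2-(2-\kappa-K)\eta\\
&\leq\kappa\Big(\frac34\lambda-(2\Psi+3)\lambda^2-\frac{4-3\kappa}{32(2-\kappa)}\Big)
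\leq\kappa\Big(\frac{9}{64(2\Psi+3)}-\frac{4-3\kappa}{32(2-\kappa)}\Big).
\end{align*}
The last expression is negative, because
\[
2(4-3\kappa)(2\Psi+3)\geq8K+24-18\kappa\geq30-18\kappa>9(2-\kappa).
\]
This contradicts $P_K\geq0$. Hence $P_K(0)>0$.

The cubic $P_K$ has a positive leading coefficient, so it has a negative root. Its roots in $]0,4[$ are double. It therefore has exactly one root in $[0,4]$. From now on $d$ denotes this root, and $\zeta$ satisfies $|1-\zeta|^2=d$.

\emph{Step 3: optimality conditions.}
By Danskin's theorem \cite{Danskin}, the maximum of a smooth function over a compact interval is differentiable in the parameters wherever the maximizer is unique, and its gradient is the gradient at that maximizer. Hence $\partial_\lambda\psi=0$ and $\partial_\eta\psi\leq0$ at $(d;\lambda,\eta)$, with $\partial_\eta\psi=0$ if $\eta<1$.

Take $u=1$, $v=-\bar Y/V$ and $\zeta e=\kappa(\zeta v-py)$, so that both squares in \eqref{e:id} vanish. Set $\Omega=\re(\zeta v)+d\Psi$. With $(\zeta,v,e)$ frozen, the quantity $n(\re(\zeta v)+d\psi)-p\mathsf B-\mathsf E$ is a nonnegative function of the pair near $(\lambda,\eta)$, since the proof of \eqref{e:id} does not use $\eta\leq1$. It vanishes at $(\lambda,\eta)$, and so does its gradient. This gives
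\[
n\Omega=p\mathsf B+\mathsf E,\qquad \Omega-\mathsf B+n\partial_\lambda\psi=0,\qquad \Omega+n\partial_\eta\psi=0 .
\]
Therefore
\begin{equation}\label{e:kkt}
\mathsf B=\Omega\geq0,\qquad \mathsf E=\eta d\,\Omega\geq0,\qquad(1-\eta)\Omega=0 .
\end{equation}
Thus $(\zeta,v,e)$ is a mode, of value $\Psi-\Omega/d$.

Let $p_1,n_1,\psi_1$ correspond to the pair of Lemma~\ref{l:bounds}(iii). By \eqref{e:id} and \eqref{e:kkt},
\[
n_1\big(\re(\zeta v)+d\psi_1\big)\geq(p_1+d)\Omega\geq n_1\Omega .
\]
Hence $\psi_1\geq\Psi$, so $1+d/2\leq\frac38(1+2d)$. This means that $d\geq5/2$.

\emph{Step 4: $\eta<1$.}
From \eqref{e:U} we compute
\begin{align*}
2nV\Omega&=d(\eta^2+pR)-2n\re(\zeta\bar Y)=p\big(\gamma p(4-d)+\kappa(3-p)-2\eta\big)-\eta^2d,\\
2\re\big(\zeta(\bar Y+V\delta)\big)&=2\eta+\gamma p(4-d)(d-1)+\kappa(p+d-3).
\end{align*}
Suppose that $\eta=1$. Since $\Omega\geq0$, the first line gives $\gamma p(4-d)\geq2+d/p+\kappa(p-3)$. We have $-Vy=\bar Y+V\delta$, $d>2$ and $p\geq1$, so the second line gives
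\[
V|y|\geq2+\frac{d}{2p}+\frac\kappa2(2p+d-6)>\frac1p+2-\kappa\geq\frac{|Y|}{p}=\frac{V|v|}{p}.
\]
But the choice of $e$ yields $\mathsf E=\frac\kappa2(|v|^2-p^2|y|^2)$, which is then negative. This contradicts \eqref{e:kkt}. Hence $\eta<1$ and $\Omega=0$, so the mode has value $\Psi$.
\end{proof}

\section{Algorithm and convergence}\label{s:3}
We study the iteration of \cite[Algorithm~3.1]{VV} without modification.

\begin{algorithm}\label{a:1}
Fix $\tau>0$, $\sigma_i>0$, $x_{-1},x_0\in\HH$ and $v_{i,0}\in\GG_i$. For $k=0,1,\ldots$, compute
\[
\left\lfloor
\begin{array}{l}
x_{k+1}=J_{\tau A}\Big(x_k-\tau\big(\sum_{i=1}^mL_i^*v_{i,k}+Cx_k+2Qx_k-Qx_{k-1}-z\big)\Big)\\[1mm]
\text{for }i=1,\ldots,m\\[1mm]
\left\lfloor\;v_{i,k+1}=J_{\sigma_iB_i^{-1}}\Big(v_{i,k}+\sigma_i\big(L_ix_{k+1}-D_i^{-1}v_{i,k}-r_i\big)\Big)+\sigma_iL_i(x_{k+1}-x_k).\right.
\end{array}
\right.
\]
\end{algorithm}

\begin{theorem}\label{t:main}
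In Problem~\ref{p:1}, suppose either that \eqref{e:new} holds, or that $\mu_i=+\infty$ for every $i$, $\Theta>0$, and
\begin{equation}\label{e:new2}
\frac1{2\tau}-\frac1{4\beta}>\beta_0+\Theta-\frac{\beta_0\Theta}{9\beta_0+4\Theta}.
\end{equation}
Then there exists $(\overline x,\overline v_1,\ldots,\overline v_m)\in Z$ such that the sequences generated by Algorithm~\ref{a:1} satisfy the following, for every $i$.
\begin{enumerate}
\item $\sum_k\|x_{k+1}-x_k\|^2<+\infty$ and $\sum_k\|v_{i,k+1}-v_{i,k}\|^2<+\infty$.
\item $\sum_k\|Cx_k-C\overline x\|^2<+\infty$ and $\sum_k\|D_i^{-1}v_{i,k}-D_i^{-1}\overline v_i\|^2<+\infty$.
\item $x_k\rightharpoonup\overline x$ and $v_{i,k}\rightharpoonup\overline v_i$.
\item If $A$ or $C$ is uniformly monotone at $\overline x$, then $x_k\to\overline x$.
\item If $B_i^{-1}$ or $D_i^{-1}$ is uniformly monotone at $\overline v_i$, then $v_{i,k}\to\overline v_i$.
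\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions are strict, so we may assume that $\beta_0>0$. Let $\chi>0$ be the difference between the two sides of the assumed inequality on $\tau$.

Fix any point of $Z$, and translate the variables and the graphs so that it becomes the origin. Then $z=0$, $r_i=0$, and every graph contains $(0,0)$. Next, replace $v_i$ by $v_i/\sqrt{\sigma_i}$, $L_i$ by $\sqrt{\sigma_i}L_i$, and each $T\in\{B_i^{-1},D_i^{-1}\}$ by $\sqrt{\sigma_i}\,T(\sqrt{\sigma_i}\,\cdot)$. This makes $\sigma_i=1$ and preserves $\kappa_i$ and $\Theta$. Write $E_i=D_i^{-1}$ and $u_{i,k}=L_ix_k$, and define
\begin{equation}\label{e:def}
\begin{aligned}
a_k&=-\tau^{-1}\Delta x_k-Cx_{k-1}-2Qx_{k-1}+Qx_{k-2}-\textstyle\sum_iL_i^*v_{i,k-1},\\
y_{i,k}&=v_{i,k}-\Delta u_{i,k},\qquad b_{i,k}=u_{i,k}+v_{i,k-1}-E_iv_{i,k-1}-y_{i,k}.
\end{aligned}
\end{equation}
The algorithm states that $a_k\in Ax_k$ and $b_{i,k}\in B_i^{-1}y_{i,k}$ for $k\geq1$. We drop the index $i$ when working with a single block. Steps 1 to 3 prove that
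\begin{equation}\label{e:sum}
\sum_{k\geq1}\|\Delta x_k\|^2<+\infty,
\end{equation}
and Step 4 deduces the theorem.

\emph{Step 1: summable auxiliary sequences.}
Set
\[
M=8\beta_0\Big(1+\frac d2\Big)+3\Theta d\in\MM .
\]
As in the proof of Lemma~\ref{l:mult}(ii), $M$ is a positive multiple of $|1-\rho\zeta|^2$ for some $\rho\in\left]0,1\right[$. Fix $N\geq3$ and $\varepsilon\in\left]0,1\right]$. Below, $c$ denotes constants that do not depend on $N$ or $\varepsilon$.

Until the end of Step 3, $(x_k)$ and $(v_{i,k})$ denote the following two-sided sequences.
\begin{itemize}
\item For $1\leq k\leq N$, run the algorithm from the given initial data, with $B_i^{-1}+\varepsilon\Id$ in place of $B_i^{-1}$.
\item For $k>N$, put $x_k=\rho x_{k-1}$ and continue the same dual updates.
\item Afterwards, reset $v_{i,0}=u_{i,0}$, and put $x_k=0$ and $v_{i,k}=0$ for $k<0$.
\end{itemize}
Define $a_k,y_{i,k},b_{i,k}$ by \eqref{e:def} for all $k\in\mathbb Z$. Since $\kappa<1$, the operator $\Id-E$ is nonexpansive. Therefore
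\[
\|v_k\|\leq\frac{\|v_{k-1}\|+\|u_k\|}{1+\varepsilon}+\|\Delta u_k\|\qquad(k\geq2),
\]
and all the sequences decay geometrically.

We have $a_k\in Ax_k$ for $2\leq k\leq N$, and $y_k=0$ for $k\leq0$. Moreover, $b_k+s_k\in(B^{-1}+\varepsilon\Id)y_k$ for all $k\in\mathbb Z$, where
\[
s_0=-u_0,\qquad s_1=(\Id-E)v_0^{\mathrm{init}}-(\Id-E)u_0,\qquad s_k=0\ \text{ otherwise},
\]
and $v_0^{\mathrm{init}}$ is the given starting point. The sequence $(s_k)$ does not depend on $N$ or $\varepsilon$.

\emph{Step 2: the dual terms.}
Put $e_k=Ev_k$. The transforms $\hat u,\hat v,\hat e,\hat y,\hat b$ are related as in \eqref{e:yb}. Take an admissible pair and a function $\pi$ such that $\pi\in\MM$ and $\pi p\in\MM$. Lemma~\ref{l:mult}(i) gives $\int\pi\mathsf E\geq0$ and $\int\pi p\scal{\hat b+\hat s}{\hat y}\geq0$. Since $\|y_k\|\leq|k|\,\|\Delta y\|_2$, the summability condition in the definition of $\MM$ gives $|\int\pi p\scal{\hat s}{\hat y}|\leq c\|\Delta y\|_2$. Multiplying \eqref{e:id} by $\pi$ and integrating, we get
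\begin{equation}\label{e:block}
\int\pi n\scal{\zeta\hat v}{\hat u}\geq-\int\pi n\psi\,d\|\hat u\|^2+I^2-c\|\Delta y\|_2,
\qquad I^2:=\int\frac{\pi dV}{2}\Big\|\hat v+\frac{\bar Y}{V}\hat u\Big\|^2 .
\end{equation}
If $\pi$ is a positive constant, then $\hat y=\hat v-\delta\hat u$ yields $\|\Delta y\|_2\leq c(I+\|\Delta x\|_2)$. In that case $I^2$ absorbs any fixed multiple of $\|\Delta y\|_2$, at the cost of a term $c(1+\|\Delta x\|_2)$.

We apply \eqref{e:block} twice in each block. First, we take the pair of Lemma~\ref{l:bounds}(iii) and $\pi=8\beta_0$. Then
\[
\pi n=8\beta_0(1+d/2)\quad\text{and}\quad\pi n\psi\leq3\beta_0(1+2d)\Psi(\kappa).
\]
Second, we take a minimizing pair from Lemma~\ref{l:dual} and $\pi=3\Theta d/n$, which is allowed by Lemma~\ref{l:mult}(ii). Then
\[
\pi n=3\Theta d\quad\text{and}\quad\pi n\psi\leq3\Theta d\,\Psi(\kappa).
\]
We add the two estimates, sum over $i$, and use $\sum_i\Psi(\kappa_i)\|\hat u_i\|^2\leq\Theta\|\hat x\|^2$. The result is
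\begin{equation}\label{e:D}
\sum_i\int M\scal{\zeta\hat v_i}{\hat u_i}\geq-\Theta\int\big(M+\beta_0(2d-5)\big)d\|\hat x\|^2-c(1+\|\Delta x\|_2).
\end{equation}

Under \eqref{e:new2}, all the $\kappa_i$ are zero, and we instead apply \eqref{e:block} once, with $\pi=8\beta_0$, $\eta=\frac14$ and $\lambda=\frac14+\frac{3\Theta}{8\beta_0}$. Then $\pi n=M$ and $2n\psi=n-\eta(4-d)+\eta^2/p\geq0$, so that
\[
2\pi n\psi=M+\beta_0(2d-5)-\beta_0\Big(3-\frac1{2p}\Big).
\]
The function $3-\frac{1}{2p}-\frac{M}{9\beta_0+4\Theta}$ is concave in $d$. It is positive at $d=0$, and at $d=4$ it equals $\frac{3\beta_0}{9\beta_0+4\Theta}-\frac{\beta_0}{4\beta_0+3\Theta}>0$. Hence, in this case, \eqref{e:D} holds with the additional term $\frac{\beta_0\Theta}{9\beta_0+4\Theta}\int Md\|\hat x\|^2$ on its right-hand side.

\emph{Step 3: the primal terms.}
Put $q_k=Qx_k$ and $g_k=Cx_k$. Adding $3\Theta$ times \eqref{e:Q0} to $8\beta_0$ times \eqref{e:Q1}, we get
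\begin{equation}\label{e:Q}
\int M\scal{(1+d\zeta)\hat q}{\hat x}\geq-\beta_0\int\big(M-\Theta(2d-5)\big)d\|\hat x\|^2 .
\end{equation}
Since $\scal{\zeta\hat g}{\hat x}=\scal{\hat g}{\hat x}+\scal{\zeta\hat g}{\delta\hat x}$, the cocoercivity of $C$ and Lemma~\ref{l:mult}(i) give
\begin{equation}\label{e:C}
\int M\scal{\zeta\hat g}{\hat x}\geq\int M\big(\beta\|\hat g\|^2+\scal{\zeta\hat g}{\delta\hat x}\big)\geq-\frac1{4\beta}\int Md\|\hat x\|^2 .
\end{equation}
By \eqref{e:def}, $-\hat a=\tau^{-1}\delta\hat x+\zeta\hat g+(1+d\zeta)\hat q+\zeta\sum_iL_i^*\hat v_i$. Also, $\scal{\delta\hat x}{\hat x}=\frac d2\|\hat x\|^2$. When we add \eqref{e:D}, \eqref{e:Q} and \eqref{e:C}, the terms in $2d-5$ cancel. Under either hypothesis we obtain
\begin{equation}\label{e:key}
-\int M\scal{\hat a}{\hat x}\geq\chi\int Md\|\hat x\|^2-c(1+\|\Delta x\|_2)\geq8\beta_0\chi\|\Delta x\|_2^2-c(1+\|\Delta x\|_2).
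\end{equation}

On the other hand, $\int M\scal{\hat a}{\hat x}$ is a fixed positive multiple of
\[
\sum_k\scal{a_k-\rho a_{k-1}}{x_k-\rho x_{k-1}} .
\]
The terms with $k<0$ or $k>N$ vanish. Those with $0\leq k\leq2$ are bounded in absolute value by $c$, because all the resolvents are nonexpansive and fix $0$. For $3\leq k\leq N$, the $k$th term equals
\[
\rho\scal{\Delta a_k}{\Delta x_k}+(1-\rho)\big(\scal{a_k}{x_k}-\rho\scal{a_{k-1}}{x_{k-1}}\big).
\]
The three scalar products here are nonnegative because $A$ is monotone. These terms therefore add up to at least $-\scal{a_2}{x_2}\geq-c$.

Thus the left-hand side of \eqref{e:key} is at most $c$, and so $\sum_{k=1}^N\|\Delta x_k\|^2\leq c$. Since $\|J_{B^{-1}+\varepsilon\Id}w-J_{B^{-1}}w\|\leq\varepsilon\|w\|$ for every $w$, the points $x_1,\ldots,x_N$ tend to the true iterates as $\varepsilon\downarrow0$. Letting $\varepsilon\downarrow0$ and then $N\to+\infty$ proves \eqref{e:sum}.

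\emph{Step 4: conclusion.}
We return to the true iterates. The variable $w_k=v_k-u_k$ below is the one used in \cite{CMT,VV}, and the correction $t_k=\scal{Qx_k-Qx_{k-1}}{x_k}$ comes from \cite{MT20}. We have $y_k=v_{k-1}+\Delta w_k=w_k+u_{k-1}$ and $b_k=u_k-\Delta w_k-Ev_{k-1}$. Hence
\begin{align*}
\scal{v_{k-1}}{u_k}={}&\scal{b_k}{y_k}+\tfrac12\big(\|w_k\|^2-\|w_{k-1}\|^2\big)-\scal{\Delta w_k}{\Delta u_k}\\
&+\Big[\tfrac12\|\Delta w_k\|^2+\scal{Ev_{k-1}}{\Delta w_k}+\scal{Ev_{k-1}}{v_{k-1}}\Big].
\end{align*}
Since $\|Ev\|^2\leq2\kappa\scal{Ev}{v}$ and $\kappa<1$, the bracket dominates a positive multiple of $\|\Delta w_k\|^2+\|Ev_{k-1}\|^2$. Furthermore,
\begin{align*}
\scal{\Delta x_k}{x_k}&\geq\tfrac12\big(\|x_k\|^2-\|x_{k-1}\|^2\big),\\
\scal{Cx_{k-1}}{x_k}&\geq\tfrac\beta2\|Cx_{k-1}\|^2-\tfrac1{2\beta}\|\Delta x_k\|^2,\\
\scal{2Qx_{k-1}-Qx_{k-2}}{x_k}&\geq t_{k-1}-t_k-\beta_0\|\Delta x_{k-1}\|\,\|\Delta x_k\| .
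\end{align*}
Set $H_k=\frac1{2\tau}\|x_k\|^2+\frac12\sum_i\|w_{i,k}\|^2$ and $\Gamma_k=H_k-t_k+\tau\beta_0^2\|\Delta x_k\|^2$. Young's inequality gives $\Gamma_k\geq H_k/2$. We insert the estimates above into the expression of $\scal{a_k}{x_k}$ given by \eqref{e:def}, and apply Young's inequality to $\scal{\Delta w_k}{\Delta u_k}$. For some $\theta>0$, this yields
\begin{multline}\label{e:fejer}
\Gamma_k+\scal{a_k}{x_k}+\sum_i\scal{b_{i,k}}{y_{i,k}}
+\theta\Big(\|Cx_{k-1}\|^2+\sum_i\big(\|\Delta w_{i,k}\|^2+\|E_iv_{i,k-1}\|^2\big)\Big)\\
\leq\Gamma_{k-1}+c\big(\|\Delta x_k\|^2+\|\Delta x_{k-1}\|^2\big).
\end{multline}
All the terms on the left are nonnegative. By \eqref{e:sum}, $(\Gamma_k)$ converges and the other terms on the left are summable. This proves (i), and it proves (ii) for every point of $Z$. The iterates are bounded, so $t_k\to0$ and $(H_k)$ converges. In other words, the distance from the iterates to each point of $Z$ converges, when measured in the equivalent Hilbert norm $\big(\tau^{-1}\|x\|^2+\sum_i\|v_i-L_ix\|^2\big)^{1/2}$.

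The set $Z$ is the set of zeros of the operator
\[
(x,(v_i)_i)\mapsto\Big((A+C+Q)x+\sum_iL_i^*v_i\Big)\times\prod_i\big(B_i^{-1}v_i+E_iv_i-L_ix\big).
\]
It is the sum of a maximally monotone operator and a monotone Lipschitzian one. It is therefore maximally monotone, and its graph is sequentially weak-strong closed \cite[Corollary~25.5, Proposition~20.38]{BC}. Its value at $(x_k,(y_{i,k})_i)$ contains
\[
\Big(a_k+(C+Q)x_k+\sum_iL_i^*y_{i,k},\ (b_{i,k}+E_iy_{i,k}-u_{i,k})_i\Big),
\]
which tends strongly to $0$ by (i) and \eqref{e:def}. Since $y_{i,k}-v_{i,k}\to0$, every weak cluster point of the iterates lies in $Z$. Opial's lemma \cite[Lemma~2.47]{BC} now gives (iii).

Finally, take the weak limit as the origin. By \eqref{e:fejer} and boundedness, the quantities $\scal{a_k}{x_k}$, $\scal{Cx_k}{x_k}$, $\scal{b_{i,k}}{y_{i,k}}$ and $\scal{E_iv_{i,k}}{v_{i,k}}$ all tend to $0$. This gives (iv) and (v).
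\end{proof}

We now turn to the converse.

\begin{theorem}\label{t:sharp}
Fix $\tau,\beta,\beta_0,(\sigma_i),(\mu_i)$ and numbers $l_i>0$. Let $\HH=\GG_i=\mathbb R^2$ and $L_i=l_i\Id$. Suppose that one of the following holds.
\begin{enumerate}
\item The $\kappa_i$ are all equal and less than $1$, or they all lie in $\{0\}\cup[\kappa_*,1[$; and
\[
\frac1{2\tau}-\frac1{4\beta}\leq\frac34\beta_0+\Theta .
\]
\item $\kappa_j\geq1$ for some $j$.
\item $\frac1{2\tau}-\frac1{4\beta}\leq\beta_0$.
\end{enumerate}
Then there are an instance of Problem~\ref{p:1} with these data and a starting point for which the sequence $(x_k)$ of Algorithm~\ref{a:1} does not converge.
\end{theorem}
\begin{proof}
After rescaling as above, we may take $\sigma_i=1$. Identify $\mathbb R^2$ with $\mathbb C$, and let $z=0$ and $r_i=0$. Suppose that we are given modes $(\zeta,v_i,e_i)$ for parameters $\kappa_i'\leq\kappa_i$, with a common $\zeta$ and with values $\omega_i>0$. Let $y_i,b_i$ be as in \eqref{e:yb}.

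Let $D_i^{-1}$ be multiplication by $e_i/v_i$, which is $\mu_i$-cocoercive because $\mathsf E\geq0$. Let $B_i^{-1}$ be multiplication by $b_i/y_i$ if $y_i\neq0$, and the normal cone operator of $\{0\}$ otherwise. It is maximally monotone because $\mathsf B\geq0$. Let $C$ be multiplication by $\bar\delta/(2\beta)$, which is $\beta$-cocoercive. Let $Q$ be multiplication by a number $\mathsf q$ with $\re\mathsf q\geq0$ and $|\mathsf q|=\beta_0$. Finally, let $A$ be multiplication by
\[
\mathsf a=-\frac\delta\tau+\frac{\delta}{2\beta}-(1+d\zeta)\mathsf q-\zeta\sum_il_i^2v_i .
\]
By \eqref{e:def}, the sequences $x_k=\zeta^{-k}$ and $v_{i,k}=l_iv_i\zeta^{-k}$ satisfy the inclusions that define the algorithm. Moreover, $0\in Z$ and $(x_k)$ does not converge. It remains to make $A$ monotone, that is, to ensure that
\begin{equation}\label{e:mono}
\frac1{2\tau}-\frac1{4\beta}\leq-\frac{\re((1+d\zeta)\mathsf q)}{d}+\sum_il_i^2\omega_i .
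\end{equation}

(i): By Lemma~\ref{l:dual}, or by \eqref{e:modes} and Lemma~\ref{l:bounds}, we can take $\omega_i=\Psi(\kappa_i)$ and $d\geq5/2$. If $d\leq3$, then $|\operatorname{Im}\zeta|\geq\sqrt3/2$, and one of the choices $\mathsf q=\pm\ii\beta_0$ makes the first term on the right of \eqref{e:mono} at least $\frac34\beta_0$. If $d>3$, then $\re(1+d\zeta)<0$, and we take $\mathsf q=-\beta_0(1+d\bar\zeta)/|1+d\zeta|$. That term then equals $\beta_0\sqrt{1+2d}/d\geq\frac34\beta_0$.

(ii): Use the first mode in \eqref{e:modes} for $i\neq j$, and the second one, with parameter $\kappa_j'<1$, for $i=j$. As $\kappa_j'\uparrow1$ we have $\omega_j\to+\infty$, so \eqref{e:mono} eventually holds.

(iii): Use the mode $(\ii,(3+\ii)/2,0)$ in every block. It has $b=0$ and value $1/4$. Take $\mathsf q=\ii\beta_0$.
\end{proof}

\begin{remark}
We compare these results with earlier work.
\begin{enumerate}
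\item Condition \eqref{e:old} implies \eqref{e:new}. Indeed, for $\kappa<1/2$ the coefficient in \eqref{e:old} is at least $\frac12+5\kappa$, whereas $\Psi(\kappa)\leq\frac12+\frac34\kappa$. At $\sigma_i=\mu_i/2$, the coefficient drops from $11/4$ to at most $5/8$. As $\sigma_i\uparrow\mu_i$, the old coefficient tends to $+\infty$, while the new one stays below $7/8$.
\item By Theorem~\ref{t:sharp}, the bound $\kappa_i<1$ cannot be relaxed, and none of $1/(4\beta)$, $\beta_0$ and $\Psi(\kappa)$ can be multiplied in \eqref{e:new} by a constant less than $1$. For $m=1$ and $\beta_0=0$, the algorithm converges on all instances with given $\beta$, $\mu_1$ and $\|L_1\|>0$ \emph{if and only if} \eqref{e:new} holds. Case (iii) of Theorem~\ref{t:sharp} adapts Shehu's rotation example \cite{Shehu} for the forward-reflected-backward method.
\item For $m=1$, $Q=0$ and $D_1^{-1}=0$, the sufficiency of \eqref{e:new} was already known \cite{CMT,Dao,VV}. Its necessity shows that, in this case, the shadow method does not share the larger steps available to the Chambolle--Pock method \cite{BUG}.
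\item For the Condat--V\~u method with forward steps in both variables, the condition of Lorenz and Pock \cite{LP} corresponds to the coefficient $1/(2(1-\kappa))$. The coefficient $\Psi(\kappa)$ is strictly smaller for every $\kappa>0$, and the ratio is $3/4$ for $\kappa\geq\kappa_*$.
\item Let $m=1$, $C=0$ and $D_1^{-1}=0$. The condition in \cite{VV}, like that of the twice reflected method \cite{MT23}, is then $2\tau\beta_0+\tau\sigma_1\|L_1\|^2<1$. Condition \eqref{e:new2} is strictly weaker whenever $\beta_0\|L_1\|>0$. Its right-hand side exceeds the necessary bound $\frac34\beta_0+\Theta$ by $9\beta_0^2/(36\beta_0+16\Theta)$, so it is exact to first order in $\beta_0$.
\item We do not determine the exact region when $\beta_0>0$. For equal $\kappa_i$, the threshold lies between $\max\{\beta_0,\frac34\beta_0+\Theta\}$ and $\beta_0+\Theta$. The exact region for arbitrary unequal $\kappa_i$ is also left open.
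\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}
We write $\Gamma_0(\HH)$ for the class of proper lower semicontinuous convex functions on $\HH$, $f^*$ for the conjugate of $f$, and $\prox_f=J_{\partial f}$. The following model with $L$-infimal convolutions was introduced in \cite{VV}.

\begin{problem}\label{p:2}
Let $\HH,\GG_i,L_i,z,r_i$ be as in Problem~\ref{p:1}. Let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\mathbb R$ be convex with a $\beta^{-1}$-Lipschitzian gradient. For each $i$, let $O_i\colon\mathcal Y_i\to\GG_i$ and $W_i\colon\mathcal X_i\to\GG_i$ be nonzero bounded linear operators defined on real Hilbert spaces, let $g_i\in\Gamma_0(\mathcal Y_i)$, and let $\ell_i\in\Gamma_0(\mathcal X_i)$ be $\mu_i$-strongly convex, with $0<\mu_i<+\infty$. The task is to
\begin{equation}\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+h(x)-\scal{z}{x}+\sum_{i=1}^m\;\inf_{O_iw+W_iu=L_ix-r_i}\big(g_i(w)+\ell_i(u)\big).
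\end{equation}
We assume that the following optimality system has a solution $(x,(v_i)_i,(w_i)_i)$:
\begin{equation}\label{e:KT}
\begin{cases}
z-\sum_{i=1}^mL_i^*v_i\in\partial f(x)+\nabla h(x),\\
(\forall i)\;\;O_i^*v_i\in\partial g_i(w_i)\ \text{ and }\ L_ix-r_i=O_iw_i+W_i\nabla\ell_i^*(W_i^*v_i).
\end{cases}
\end{equation}
\end{problem}

\begin{theorem}\label{t:app}
In Problem~\ref{p:2}, let $\tau,\sigma_0,\ldots,\sigma_m>0$ satisfy $\sigma_0<2\beta$ and
\[
\frac1{2\tau}>\max_{1\leq i\leq m}\frac{\|W_i\|^2}{4\mu_i}+\sigma_0\Psi\Big(\frac{\sigma_0}{2\beta}\Big)\Big\|\sum_{i=1}^mL_i^*L_i\Big\|+\max_{1\leq i\leq m}\frac{\sigma_i\|O_i\|^2}{2}.
\]
From any starting point, iterate
\[
\left\lfloor
\begin{array}{l}
v_{i,k+1}=v_{i,k}-\tau\big(O_iw_{i,k}-L_ix_k+W_i\nabla\ell_i^*(W_i^*v_{i,k})+r_i\big)\qquad(1\leq i\leq m)\\[1mm]
x_{k+1}=\prox_{\sigma_0f}\Big(x_k-\sigma_0\big(\sum_iL_i^*v_{i,k+1}+\nabla h(x_k)-z\big)\Big)-\sigma_0\sum_iL_i^*\Delta v_{i,k+1}\\[1mm]
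w_{i,k+1}=\prox_{\sigma_ig_i}\big(w_{i,k}+\sigma_iO_i^*v_{i,k+1}\big)+\sigma_iO_i^*\Delta v_{i,k+1}\qquad(1\leq i\leq m).
\end{array}
\right.
\]
Then the iterates converge weakly to a solution $(\overline x,(\overline v_i)_i,(\overline w_i)_i)$ of \eqref{e:KT}, and $\overline x$ solves \eqref{e:min}. If $\partial f$ or $\nabla h$ is uniformly monotone at $\overline x$, then $x_k\to\overline x$.
\end{theorem}
\begin{proof}
As in \cite{VV}, we apply Algorithm~\ref{a:1} with $v=(v_i)_i\in\bigoplus_i\GG_i$ as the primal variable. In Problem~\ref{p:1}, take $A$, $Q$ and the primal shift to be zero, and let
\[
Cv=\big(W_i\nabla\ell_i^*(W_i^*v_i)+r_i\big)_i .
\]
This operator is cocoercive with constant $\min_i\mu_i/\|W_i\|^2$. There are $m+1$ dual blocks. Block $0$ has the linear operator $v\mapsto-\sum_iL_i^*v_i$, the shift $-z$, $B_0^{-1}=\partial f$ and $D_0^{-1}=\nabla h$, which is $\beta$-cocoercive. Block $i\geq1$ has the linear operator $v\mapsto O_i^*v_i$, no shift, $B_i^{-1}=\partial g_i$ and $D_i^{-1}=0$.

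With these choices, $Z$ is the solution set of \eqref{e:KT}, and Algorithm~\ref{a:1} is the stated iteration. Since $\Psi(0)=1/2$, the hypothesis implies \eqref{e:new}. Theorem~\ref{t:main} gives the convergence claims.

By \eqref{e:KT}, the point $(\overline x,(\overline w_i)_i,(\nabla\ell_i^*(W_i^*\overline v_i))_i)$ satisfies the constraints in \eqref{e:min} and minimizes the Lagrangian
\[
f(x)+h(x)-\scal{z}{x}+\sum_i\big(g_i(w_i)+\ell_i(u_i)+\scal{\overline v_i}{L_ix-r_i-O_iw_i-W_iu_i}\big).
\]
Hence $\overline x$ solves \eqref{e:min}.
\end{proof}

\begin{remark}
Theorem~\ref{t:app} relaxes the step-size condition of \cite[Theorem~4.5]{VV}, which requires $\sigma_0<\beta$ and uses the coefficient in \eqref{e:old}. The signs of $r_i$, $\nabla h$ and $z$ in the iteration above are those produced by Algorithm~\ref{a:1}, and they differ from the signs printed there. The examples in Theorem~\ref{t:sharp} may involve rotations, so we make no claim of necessity for Problem~\ref{p:2}.
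\end{remark}

\end{document}
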